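# When Does Rectangularization Improve Conditional Coverage in Multivariate Conformal Prediction?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rectangularization turns a multivariate nonconformity score into one whose conformal prediction sets are Cartesian products. It preserves marginal coverage, and experiments suggest that it also improves conditional coverage. We ask whether this is a general property, and show that the answer depends on the score. We consider elliptical regression models with a fixed correlation matrix and arbitrary heteroscedasticity. For a Mahalanobis score with misspecified scale, rectangularization always makes conditional coverage more even. For the log-density score, it always makes it less even. Both statements hold in the convex order, for every output dimension, correlation matrix, feature distribution, coverage level and calibration size. They cover Gaussian, Student, logistic and light-tailed power-exponential noise. The second rests on an isoperimetric comparison between polytopes and balls under spherical, possibly heavy-tailed, distributions, which we prove by a nonlinear flow on the sphere. In high dimension, rectangularization can move conditional coverage from the worst possible to exact, or from exact to the worst possible.

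## 1 Introduction

Conformal prediction (CP) equips any predictive model with prediction sets that contain the response with a prescribed probability (Vovk et al., 2005; Papadopoulos et al., 2002). This probability is an average over the features. How coverage is spread across the feature space depends on the nonconformity score, and so does the shape of the sets.

For multivariate outputs, Alami and Ben Taieb (2026) recently proposed a general way to obtain sets that can be read one output at a time. Their *rectangularization* minimizes a score over all outputs but one, takes the maximum of the resulting coordinate scores, and recalibrates. In their experiments, this usually lowered the conditional coverage error slightly, and they suggest that the larger volume of the sets may be partly responsible. Their theoretical bound cannot explain such an improvement, since it concerns a score whose conditional coverage is already exact.

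Two questions follow. First, can one prove that rectangularization improves conditional coverage? Second, does the answer depend on the score being rectangularized? We answer both for the Mahalanobis and log-density scores under elliptical noise. These two scores produce the same family of ellipsoids, and their rectangularizations produce the same family of boxes. Yet the answers are opposite.

**Summary of contributions.** (i) We compare conditional coverage through an order that passes exactly from the population to finite calibration sets (Section 3). (ii) We prove that rectangularization improves Mahalanobis scores with a misspecified scale and degrades density scores, and that none of our three assumptions can simply be removed (Section 4). (iii) We prove the underlying isoperimetric theorem, which applies to every norm and to a class of spherical distributions that includes Student laws (Section 5). (iv) We show that both effects can be maximal in high dimension (Section 6).

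## 2 Background and Notation

**Setup and notation.** We predict $Y\in\mathbb R^d$, $d\ge2$, from features $X\in\mathcal X$. We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. The average of a function over the unit sphere $\mathbb S^{d-1}$ is denoted by $\langle\cdot\rangle$. The operators $\nabla$, $\operatorname{div}$ and $\Delta$ are those of the sphere. All functions of $x$ are measurable.

**Conformal prediction.** Let $(X_i,Y_i)$, $i=1,\dots,n+1$, be i.i.d., and let $\mathcal D_{\rm cal}$ consist of the first $n$ pairs. Fix a nonconformity score (NCS) $s$ and a level $\alpha\in(0,1)$ with $k:=\lceil(n+1)(1-\alpha)\rceil\le n$. The split conformal set is
$$\mathcal C_\alpha(x;s)=\{y:s(x,y)\le\hat q_\alpha\},$$
where $\hat q_\alpha$ is the $k$-th smallest calibration score.

**Rectangularization.** Following Alami and Ben Taieb (2026), let
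$$s^H(x,y):=\max_{1\le j\le d}\ \inf_{y_{-j}}s(x,y).$$
Given $\mu(x)$ and $\Sigma(x)\succ0$, the Mahalanobis distance and its rectangularization are (see their Table 1)
$$m(x,y)=\|\Sigma(x)^{-1/2}(y-\mu(x))\|,\qquad m^H(x,y)=\max_j\frac{|y_j-\mu_j(x)|}{\sqrt{\Sigma_{jj}(x)}}.$$
Rectangularization commutes with continuous increasing transformations of the score, even those that depend on $x$.

## 3 Comparing Conditional Coverage and Related Work

**Coverage profiles.** Suppose that $s(X,Y)$ has a continuous distribution function. For $\tau\in(0,1)$, choose $q_\tau$ with $\mathbb P(s(X,Y)\le q_\tau)=\tau$, and define the *coverage profile*
$$c_\tau(x;s):=\mathbb P\big(s(x,Y)\le q_\tau\mid X=x\big).$$
The random variable $c_\tau(X;s)$ has mean $\tau$ and, almost surely, does not depend on the choice of $q_\tau$. Conditional coverage is exact when it is constant.

**Definition 3.1.** We say that $s$ *covers more evenly* than $s'$, and write $s\le_{\rm cov}s'$, if
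$$\mathbb E\,\phi\big(c_\tau(X;s)\big)\le\mathbb E\,\phi\big(c_\tau(X;s')\big)$$
for every $\tau\in(0,1)$ and every continuous convex $\phi:[0,1]\to\mathbb R$. The relation is *strict* if the two profiles have different laws for every $\tau$.

**Why this order?** It does not require choosing a metric. The ERT diagnostics of Braun et al. (2025), used by Alami and Ben Taieb, target quantities of exactly this form, such as $\mathbb E|c_\tau(X;s)-\tau|$. The order also survives calibration on a finite sample. Let
$$\hat c(s):=\mathbb P\big(Y_{n+1}\in\mathcal C_\alpha(X_{n+1};s)\mid X_{n+1},\mathcal D_{\rm cal}\big).$$

**Proposition 3.1.** *If $s\le_{\rm cov}s'$, then $\mathbb E\,\phi(\hat c(s))\le\mathbb E\,\phi(\hat c(s'))$ for every continuous convex $\phi$ and all $n,\alpha$ as above.*

**Conditional coverage in CP.** Nontrivial distribution-free conditional coverage is impossible (Vovk, 2012; Lei and Wasserman, 2014). Much of the literature therefore designs scores whose conditional law is nearly free of $x$ (Izbicki et al., 2022; Dewolf et al., 2023; Plassier et al., 2025); see Dheur et al. (2025) for multivariate outputs.

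The closest result to ours is Proposition 4.4 of Alami and Ben Taieb (2026). For Gaussian data and the true Mahalanobis score, it bounds the change in conditional coverage by $\max\{\tau-\tau^d,\tau^{1/d}-\tau\}$. It allows correlations that vary with $x$. We instead study scores whose conditional coverage is imperfect, and determine the direction of the change.

**Stochastic orders.** We reduce the comparison of profiles to the dispersive order by a single-crossing argument (Karlin and Novikoff, 1963), in the spirit of Lehmann (1988). The Mahalanobis half of our result then reflects a classical fact: adding independent noise to a log-concave variable increases its dispersion (Lewis and Thompson, 1981). The density half needs an inequality in the opposite direction, and this is our main technical contribution.

**Isoperimetry and flows.** For the Gaussian measure, Latała and Oleszkiewicz (1999) compare dilations of symmetric convex sets with those of a strip. Feng et al. (2022) give lower bounds on $L_p$ Gaussian surface areas, and Milman (2026) studies the symmetric isoperimetric problem in the plane. We need a comparison with the ball, under measures that need not be Gaussian or even log-concave. Our proof uses the method of Bakry and Émery (1985), with a nonlinear flow as in Demange (2008) and Dolbeault et al. (2014).

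## 4 The Effect of Rectangularization

We first describe the model, and then treat Mahalanobis scores (Section 4.1) and density scores (Section 4.2). Proofs are given in Appendix A.

Let $Z\in\mathbb R^d$ be independent of $X$, with density $\exp(-\psi(\|z\|^2))$. Throughout, $\psi$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$, with $\psi'>0$. Put
$$L:=1/\psi'.$$

**Assumptions (E).**

(E1) $Y=\mu(X)+D(X)R^{1/2}Z$, where $D(x)$ is diagonal with positive entries and $R\succ0$ is a correlation matrix. We set $\Sigma(x):=D(x)RD(x)$.

(E2) The function $u\mapsto u/L(u)$ is strictly increasing.

(E3) The function $L$ is convex, and $L'\le 2/(d+2)$.

Assumption (E1) lets each output have its own scale, with arbitrary dependence on $x$. Assumption (E2) says that $\log\|Z\|$ has a strictly log-concave density.

For convex $L$, the slope bound in (E3) is automatic when $Z$ has a finite covariance. Indeed, if $L'(u_0)=\gamma>2/(d+2)$, then $\psi(u)\le\gamma^{-1}\log u+O(1)$ for large $u$, and so $\mathbb E\|Z\|^2=\infty$. Table 1 lists common examples.

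| Noise | $\psi(u)$, up to a constant | $L(u)$ | (E2) | (E3) |
|---|---|---|---|---|
| Gaussian | $u/2$ | $2$ | yes | yes |
| Student | $\frac{\nu+d}{2}\log(1+u/\nu)$ | $\frac{2(\nu+u)}{\nu+d}$ | $\nu>0$ | $\nu\ge2$ |
| Logistic | $u+2\log(1+e^{-u})$ | $\coth(u/2)$ | yes | yes |
| Power-exponential | $u^\beta$ | $u^{1-\beta}/\beta$ | $\beta>0$ | $\beta\ge1$ |

*Table 1: Elliptical families and Assumptions (E).*

### 4.1 Mahalanobis Scores

Suppose that the working covariance misses a scalar factor $\lambda(x)>0$. The score is then built from $\Sigma(x)/\lambda(x)$, and equals
$$s_\lambda(x,y):=\sqrt{\lambda(x)}\;m(x,y).$$

**Theorem 4.1.** *Under (E1) and (E2), for every $\lambda$,*
$$s_\lambda^H\le_{\rm cov}s_\lambda.$$
*The relation is strict unless $\lambda(X)$ is almost surely constant.*

**Example.** If $\Sigma(x)=\lambda(x)I_d$, then $s_\lambda$ is the $\ell_2$ norm of the residual and $s_\lambda^H$ is its $\ell_\infty$ norm. Cubes therefore cover more evenly than balls, whatever the function $\lambda$.

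The improvement persists in the worst case when the whole covariance matrix is misspecified, including its correlations.

**Proposition 4.1.** *Assume (E2), and fix $\kappa>1$ and $\tau\in(0,1)$. Let $m$ be built from $\Sigma(x)=D(x)RD(x)$, while $Y=\mu(X)+V(X)^{1/2}Z$ with*
$$\Sigma(x)\preceq V(x)\preceq\kappa\,\Sigma(x).$$
*Then $\inf c_\tau(x;m^H)>\inf c_\tau(x;m)$, where the infima range over all such $V$, all laws of $X$ and all $x$.*

### 4.2 Density Scores

Under (E1), the true log-density score is
$$s_p(x,y)=\psi\big(m(x,y)^2\big)+\tfrac12\log\det\Sigma(x).$$
Our main result shows that the order is now reversed.

**Theorem 4.2.** *Under (E1)–(E3),*
$$s_p\le_{\rm cov}s_p^H.$$
*More generally, let $s=\chi(m^2)+b(x)$, where $b$ is arbitrary, $\chi$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, and $L\chi'$ is positive and nondecreasing. Then $s\le_{\rm cov}s^H$. The relation is strict if $b(X)$ has no atoms.*

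The general form includes a Gaussian log-density score applied to Student data.

The population level sets of $s_p$ minimize expected volume at a given marginal coverage (Sadinle et al., 2019). Rectangularizing the true density thus loses in both volume and conditional coverage. In particular, larger sets do not by themselves cover more evenly.

Finally, each assumption plays a role.

**Proposition 4.2.** *The inequality between the profiles can be strictly reversed, at some level $\tau$, in each of the following cases:*

*(a) in Theorem 4.1, for a mixture of two centered Gaussians, which violates (E2);*

*(b) in Theorem 4.2, for power-exponential noise with any $\beta<1/2$ and $d$ large, which satisfies (E2) but violates (E3);*

*(c) in both theorems, for Gaussian noise, if $R$ is allowed to depend on $x$.*

## 5 An Isoperimetric Theorem for the Recalibration Map

Both theorems of Section 4 come down to one geometric question:

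> *When a ball and a box grow so as to keep equal probability, how do their rates of growth compare?*

Let $N$ be a norm on $\mathbb R^d$ with $N\le\|\cdot\|$. The case needed above is $N_R(z):=\|R^{1/2}z\|_\infty$, which qualifies because the rows of $R^{1/2}$ are unit vectors. Let $F$ and $G$ be the distribution functions of $\|Z\|^2$ and $N(Z)^2$. The *recalibration map*
$$T:=G^{-1}\circ F$$
sends the squared radius of a Euclidean ball to that of the $N$-ball with the same probability.

**Theorem 5.1.** *Under (E2) and (E3), for every $u>0$,*
$$\frac{T(u)}{u}\ \le\ T'(u)\ \le\ \frac{L(T(u))}{L(u)}.$$
*The left inequality needs only (E2). Both are strict if the unit ball of $N$ is a polytope.*

The left inequality says that the box is less sensitive than the ball to a multiplicative change of threshold. This is the change caused by a missed scale. The right inequality says that the box is more sensitive to an additive change on the log-density scale. This is the change caused by $\log\det\Sigma(x)$. For boxes, it is a lower bound on the weighted surface area in terms of that of the ball of equal probability.

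**Example.** For Student noise with $\nu\ge2$, the ratio $T(u)/u$ is nondecreasing in $u$, while $(\nu+T(u))/(\nu+u)$ is nonincreasing. This compares max-$t$ and Scheffé critical values across confidence levels, for any family of standardized contrasts spanning $\mathbb R^d$.

The right inequality is derived from the following functional inequality.

**Proposition 5.1.** *Let $h:(0,\infty)\to(0,\infty)$ be smooth and convex, and put $A:=h^{-(d+2)/2}$. Let $P$ and $U$ satisfy $P'(r)=-A(r)$ and $U'(r)=-rA(r)$. For a Lipschitz function $v:\mathbb S^{d-1}\to(0,\infty)$, define the constant $\bar v$ by $P(\bar v)=\langle P(v)\rangle$. Then*
$$(d-2)\big(U(\bar v)-\langle U(v)\rangle\big)\le\tfrac12\big\langle A(v)\,|\nabla v|^2\big\rangle.\tag{1}$$
*If equality holds, then $v$ is continuously differentiable.*

For log-concave $A$, (1) is the usual $\Phi$-entropy inequality (Bakry and Émery, 1985; Bolley and Gentil, 2010). For $h(r)=r$, it follows from the Sobolev inequality on the sphere (Beckner, 1993). Our weight $A$ is never log-concave, and in general it is not a power, so we need the full class.

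**Remark 5.1.** The loss in Theorem 4.2 is not forced by the shape of the sets. With $N=N_R$, the score $\psi(T^{-1}((m^H)^2))+\frac12\log\det\Sigma(x)$ yields boxes. Given $X$, it has the same law as $s_p$, and hence the same coverage profile.

## 6 High-Dimensional Behavior

We now measure the size of the two effects. Fix $\tau=1-\alpha$ and let
$$\operatorname{ERT}(s):=\mathbb E\,|c_\tau(X;s)-\tau|.$$
This is $0$ under exact conditional coverage. Its largest possible value is $2\alpha(1-\alpha)$, reached when every $x$ is covered with probability zero or one.

**Proposition 6.1.** *Assume (E1) with Gaussian noise and arbitrary correlation matrices $R=R_d$, and let $d\to\infty$. Let $\xi=\xi(X)$ have a fixed law without atoms, and let $a_d$ be arbitrary constants.*

*(a) If $\log\lambda(X)=a_d+\varepsilon_d\xi$ with $d^{-1/2}\ll\varepsilon_d\ll1/\log d$, then*
$$\operatorname{ERT}(s_\lambda)\to2\alpha(1-\alpha),\qquad\operatorname{ERT}(s_\lambda^H)\to0.$$

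*(b) If $\log\det\Sigma(X)=a_d+\varepsilon_d\xi$ with $\sqrt{\log d}\ll\varepsilon_d\ll\sqrt d$, then*
$$\operatorname{ERT}(s_p)\to0,\qquad\operatorname{ERT}(s_p^H)\to2\alpha(1-\alpha).$$

Case (b) requires very little heteroscedasticity. If $\Sigma(x)=\sigma(x)^2R$, it occurs when $\log\sigma(X)$ fluctuates on a scale between $\sqrt{\log d}/d$ and $1/\sqrt d$.

## Conclusion

We showed that, under elliptical noise with a fixed correlation matrix, the effect of rectangularization on conditional coverage has a definite sign that depends on the score. Rectangularization protects against a missed scale, and it amplifies the uneven coverage of density level sets. Both conclusions hold for every calibration size, and both effects can be maximal in high dimension.

Our results have limitations. They assume a correct conditional mean and elliptical noise. They therefore suggest a mechanism for the improvements observed by Alami and Ben Taieb (2026), but do not cover the fitted mixture models in those experiments. We do not know whether Theorem 4.2 holds in all dimensions for power-exponential noise with $1/2\le\beta<1$, or for Student noise with $\nu<2$.

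## A Proofs

We write $\le_{\rm cx}$ for the convex order. We begin with a lemma on scores of the form "noise plus offset". The results of Section 5 are proved before those of Section 4, which depend on them.

**Lemma A.1.** *For $i=1,2$, let $F_i$ be a continuous distribution function that is strictly increasing on $\{0<F_i<1\}$, with quantile function $Q_i$. Given a real random variable $B$ and $\tau\in(0,1)$, let $c_i:=F_i(q_i-B)$, where $q_i$ is chosen so that $\mathbb E c_i=\tau$.*

*(a) If $Q_1-Q_2$ is nondecreasing, then $c_1\le_{\rm cx}c_2$.*

*(b) If $Q_1-Q_2$ is strictly increasing and $c_1,c_2$ have the same law, then $B$ is almost surely constant on $\{0<c_1<1\}$.*

*(c) If $Q_1-Q_2$ is not nondecreasing, then for some $\tau$ and some two-valued $B$ we have $c_2\le_{\rm cx}c_1$, with different laws.*

*Proof.* (a) For $y\in(0,1)$, we have $\{c_i>y\}=\{B<q_i-Q_i(y)\}$. Hence $\delta(y):=\mathbb P(c_1>y)-\mathbb P(c_2>y)$ is nonnegative when $(Q_1-Q_2)(y)\le q_1-q_2$, and nonpositive otherwise. So $\delta$ is first nonnegative and then nonpositive. The means agree, so $\int_0^1\delta=0$. Therefore
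$$\mathbb E(c_1-y)_+-\mathbb E(c_2-y)_+=\int_y^1\delta\le0\qquad\text{for all }y\in[0,1].$$
Together with the equality of means, this is the convex order.

(b) The events $\{c_1>y\}$ and $\{c_2>y\}$ are nested and have equal probability. Taking all rational $y$ gives $c_1=c_2$ almost surely. On $\{0<c_1<1\}$, the common value $y$ solves $(Q_1-Q_2)(y)=q_1-q_2$. This determines $y$, and then $B=q_1-Q_1(y)$.

(c) Choose $y_0<y_1$ with
$$Q_1(y_1)-Q_1(y_0)<Q_2(y_1)-Q_2(y_0)=:b_0.$$
Let $B$ be uniform on $\{0,b_0\}$ and let $\tau=(y_0+y_1)/2$. Then $c_2$ is uniform on $\{y_0,y_1\}$, and $c_1$ is uniform on $\{\tau-e,\tau+e\}$ for some $e\ge0$. If $e\le(y_1-y_0)/2$, then
$$b_0=Q_1(\tau+e)-Q_1(\tau-e)\le Q_1(y_1)-Q_1(y_0),$$
a contradiction. So $e>(y_1-y_0)/2$, which gives the claim. $\square$

**Proof of Proposition 3.1.** Let $\hat\tau$ be the distribution function of $s(X,Y)$ evaluated at $\hat q_\alpha$. It is the $k$-th order statistic of $n$ independent uniform variables. So it has the $\mathrm{Beta}(k,n+1-k)$ law, whatever the score, and it is independent of $X_{n+1}$. Since $\hat c(s)=c_{\hat\tau}(X_{n+1};s)$ almost surely, it suffices to integrate the inequality of Definition 3.1 against this Beta law. $\square$

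**Proof of Proposition 5.1.** Define
$$\mathcal E(v):=\big\langle(d-2)U(v)+\tfrac12A(v)|\nabla v|^2\big\rangle.$$
We must show that $\mathcal E(v)\ge(d-2)U(\bar v)$. A Lipschitz function can be approximated by smooth ones, uniformly and in $H^1$. We may therefore assume that $v$ is smooth.

*Step 1: the flow.* The map $P$ is a smooth decreasing diffeomorphism onto its image. Consider
$$\partial_tw=\operatorname{div}\big(h(P^{-1}(w))\,\nabla w\big),\qquad w_0=P(v).$$
We use the following classical result (Taylor, 2011, Chapter 15, Section 9). On a compact manifold, if $\zeta$ is smooth and bounded between positive constants, then $\partial_tw=\operatorname{div}(\zeta(w)\nabla w)$ has a smooth solution for all $t\ge0$ from any smooth initial datum. We apply it after modifying our coefficient outside a neighborhood of the compact range of $w_0$. By the maximum principle, $w_t$ stays in that range, so the modification has no effect.

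The mean $\langle w_t\rangle=P(\bar v)$ is conserved. By the Poincaré inequality, for some $c>0$,
$$\frac{d}{dt}\big\langle(w_t-P(\bar v))^2\big\rangle=-2\big\langle h\,|\nabla w_t|^2\big\rangle\le-c\,\big\langle(w_t-P(\bar v))^2\big\rangle.$$
Hence $v_t:=P^{-1}(w_t)$ stays in a compact interval and tends to $\bar v$ in $L^2$.

*Step 2: the energy decreases.* We omit the subscript $t$. Let $\omega:=h'/h$ and $a:=h^{-d/2}$. These functions and their derivatives are evaluated at $v$. Put
$$\Gamma:=|\nabla v|^2,\qquad K:=\nabla^2v(\nabla v,\nabla v),\qquad\mathcal Lv:=a^{-1}\operatorname{div}(a\nabla v)=\Delta v-\tfrac d2\,\omega\Gamma.$$
Since $\nabla w=-A\nabla v$ and $hA=a$, the flow reads $A\,\partial_tv=a\,\mathcal Lv$. Also $A'/A=-\frac{d+2}{2}\omega$. Differentiating $\mathcal E$ and integrating by parts,
$$-\frac{d\mathcal E}{dt}=\Big\langle A\,\partial_tv\Big[\Delta v-\tfrac{d+2}4\omega\Gamma+(d-2)v\Big]\Big\rangle=\Big\langle a\,\mathcal Lv\Big[\mathcal Lv+\tfrac{d-2}4\omega\Gamma+(d-2)v\Big]\Big\rangle.$$

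We evaluate the three terms. The sphere has Ricci curvature $d-2$, and
$$-\nabla^2\log a(v)=\tfrac d2\big(\omega\nabla^2v+\omega'\,\nabla v\otimes\nabla v\big).$$
So the integrated Bochner formula with weight $a$ gives
$$\big\langle a(\mathcal Lv)^2\big\rangle=\Big\langle a\Big[|\nabla^2v|^2+(d-2)\Gamma+\tfrac d2\big(\omega K+\omega'\Gamma^2\big)\Big]\Big\rangle.$$
Integration by parts gives
$$\big\langle a\,\mathcal Lv\;\omega\Gamma\big\rangle=-\big\langle a(\omega'\Gamma^2+2\omega K)\big\rangle,\qquad\big\langle a\,\mathcal Lv\;v\big\rangle=-\langle a\Gamma\rangle.$$
Summing the three terms,
$$-\frac{d\mathcal E}{dt}=\Big\langle a\Big[|\nabla^2v|^2+\omega K+\tfrac{d+2}4\omega'\Gamma^2\Big]\Big\rangle.$$

We now subtract the identity
$$0=\big\langle\operatorname{div}(a\omega\Gamma\nabla v)\big\rangle=\Big\langle a\Big[\omega\Gamma\Delta v+2\omega K+\big(\omega'-\tfrac d2\omega^2\big)\Gamma^2\Big]\Big\rangle$$
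and substitute $\omega'=h''/h-\omega^2$. This yields
$$-\frac{d\mathcal E}{dt}=\Big\langle a\Big[|\nabla^2v|^2-\omega(K+\Gamma\Delta v)+\tfrac{d+2}4\omega^2\Gamma^2+\tfrac{d-2}4\,\frac{h''}{h}\,\Gamma^2\Big]\Big\rangle.$$
The tangent space has dimension $d-1$, so $|\nabla v\otimes\nabla v+\Gamma\,\mathrm{Id}|^2=(d+2)\Gamma^2$. The first three terms therefore form a square, and
$$-\frac{d\mathcal E}{dt}=\Big\langle a\,\Big|\nabla^2v-\tfrac\omega2\big(\nabla v\otimes\nabla v+\Gamma\,\mathrm{Id}\big)\Big|^2\Big\rangle+\frac{d-2}4\Big\langle a\,\frac{h''}h\,\Gamma^2\Big\rangle\ \ge\ 0.$$

*Step 3: conclusion.* By Steps 1 and 2,
$$\mathcal E(v)\ge\mathcal E(v_t)\ge(d-2)\langle U(v_t)\rangle\longrightarrow(d-2)U(\bar v)\qquad\text{as }t\to\infty.$$
This proves (1).

Suppose that a Lipschitz function $v$ attains equality. Then it minimizes $\mathcal E$ among positive Lipschitz functions with the same value of $\langle P(v)\rangle$. Since $P'\ne0$, there is a Lagrange multiplier $\ell_*$ such that, weakly,
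$$\Delta P(v)=-\operatorname{div}(A\nabla v)=(d-2)vA-\tfrac12A'|\nabla v|^2+\ell_*A.$$
The right side is bounded. By elliptic regularity, $P(v)\in W^{2,r}$ for every finite $r$. Hence $P(v)$ and $v$ are $C^1$. $\square$

**Proof of Theorem 5.1.** If $N=\|\cdot\|$, then $T(u)=u$ and there is nothing to prove. Assume otherwise. The density of $\|Z\|^2$ is $f(r)=C\,r^{d/2-1}e^{-\psi(r)}$ for a constant $C>0$, so
$$\frac{f'(r)}{f(r)}=\frac{d-2}{2r}-\frac1{L(r)}.\tag{2}$$

*Step 1: polar coordinates.* The direction $Z/\|Z\|$ is uniform on the sphere and independent of $\|Z\|$. Hence $G(t)=\langle F(t/N^2)\rangle$, which is smooth with $G'>0$ on $(0,\infty)$.

Fix $u>0$, let $t:=T(u)$, and define $S:=t/N^2$ on the sphere. Then $S\ge t$, with strict inequality on a nonempty open set. Since $\langle F(S)\rangle=F(u)$, we have $t<u$. Moreover,
$$\Big\langle\int_u^Sf(r)\,dr\Big\rangle=0,\qquad t\,G'(t)=\langle Sf(S)\rangle,\qquad T'(u)=\frac{f(u)}{G'(t)}.\tag{3}$$
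By the first identity, adding a constant multiple of $f$ to the integrand does not change an average of the form $\langle\int_u^S\cdots\,dr\rangle$.

*Step 2: the left inequality.* By (2), $(rf(r))'=\big(\frac d2-\frac r{L(r)}\big)f(r)$. Using (3) and then (E2),
$$t\,G'(t)-uf(u)=\Big\langle\int_u^S\Big(\frac u{L(u)}-\frac r{L(r)}\Big)f(r)\,dr\Big\rangle\le0.$$
Thus $T'(u)\ge t/u$. The inequality is strict when $S$ is not constant, and in particular for a polytope.

*Step 3: applying Proposition 5.1.* Take $P(r):=F(1/r)$. Then
$$A(r)=r^{-2}f(1/r)=C\,r^{-(d+2)/2}e^{-\psi(1/r)}.$$
So $h=A^{-2/(d+2)}$ is a positive multiple of $r\,\eta(1/r)$, where $\eta:=e^{2\psi/(d+2)}$. By (E3),
$$\eta''=\frac{2\eta}{(d+2)L^2}\Big(\frac2{d+2}-L'\Big)\ge0.$$
Since $(r\,\eta(1/r))''=r^{-3}\eta''(1/r)$, the function $h$ is convex.

We apply (1) to $v:=1/S=N^2/t$, for which $\bar v=1/u$. A change of variables gives
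$$U(v)-U(\bar v)=\int_u^S\frac{f(r)}r\,dr.$$
The norm $N$ is $1$-Lipschitz and homogeneous, so $N^2+|\nabla N|^2\le1$ almost everywhere on the sphere. Hence $|\nabla v|^2\le4v(1/t-v)$, and
$$\tfrac12A(v)|\nabla v|^2\le2f(S)\Big(\frac St-1\Big).$$
Inequality (1) therefore implies
$$\mathcal I:=\Big\langle\frac{d-2}2\int_u^S\frac{f(r)}r\,dr+f(S)\Big(\frac St-1\Big)\Big\rangle\ge0.\tag{4}$$
For a polytope, $v$ is not $C^1$, so $\mathcal I>0$.

*Step 4: the right inequality.* Let $\ell(r)=\ell_0+\ell_1r$ be the affine function that agrees with $L$ at $t$ and at $u$. By (E2),
$$\ell_0=\frac{uL(t)-tL(u)}{u-t}>0.$$
By (2),
$$(f\ell)'(r)=\Big(\ell_0\,\frac{d-2}{2r}+\frac d2\,\ell_1-\frac{\ell(r)}{L(r)}\Big)f(r).$$
Integrate from $u$ to $S$ and average over the sphere. By (3), we may replace the constant $\frac d2\ell_1$ by $1$, which gives
$$\langle f(S)\ell(S)\rangle-f(u)L(u)=\ell_0\,\frac{d-2}2\Big\langle\int_u^S\frac{f(r)}r\,dr\Big\rangle+\Big\langle\int_u^S\Big(1-\frac{\ell(r)}{L(r)}\Big)f(r)\,dr\Big\rangle.$$
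Add $\ell_0\langle f(S)(S/t-1)\rangle$ to both sides. Since $\ell(S)+\ell_0(S/t-1)=S\,L(t)/t$, the second identity in (3) yields
$$L(t)\,G'(t)-L(u)f(u)=\ell_0\,\mathcal I+\Big\langle\int_u^S\Big(1-\frac{\ell(r)}{L(r)}\Big)f(r)\,dr\Big\rangle.\tag{5}$$

By convexity of $L$, we have $\ell\ge L$ on $[t,u]$ and $\ell\le L$ on $[u,\infty)$. Because $S\ge t$, the inner integral in (5) is nonnegative both when $S\ge u$ and when $S<u$. Together with (4), this gives $L(t)G'(t)\ge L(u)f(u)$, strictly for a polytope. By (3), this is the claim $T'(u)\le L(t)/L(u)$. $\square$

**Proof of Theorem 4.1.** Under (E1),
$$m(X,Y)=\|Z\|,\qquad m^H(X,Y)=N_R(Z).$$
Coverage profiles are unchanged by a strictly increasing transformation of the score. After applying $2\log(\cdot)$, the scores $s_\lambda^H$ and $s_\lambda$ become $W_1+B$ and $W_2+B$, where
$$W_1=\log N_R(Z)^2,\qquad W_2=\log\|Z\|^2,\qquad B=\log\lambda(X).$$
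Since $Z$ is independent of $X$, the two profiles are the variables $c_1,c_2$ of Lemma A.1, with $F_i$ the distribution function of $W_i$. At $y=F(u)$,
$$(Q_1-Q_2)(y)=\log\big(T(u)/u\big).$$
This is strictly increasing by the left inequality of Theorem 5.1, so Lemma A.1(a) gives the order. Here $0<c_1<1$ always, so Lemma A.1(b) gives strictness. $\square$

**Proof of Proposition 4.1.** Fefferman et al. (1972) show that $\mathbb P(Z\in JC)\le\mathbb P(Z\in C)$ whenever $Z$ is spherically symmetric, $C$ is closed, convex and symmetric, and $J$ is a linear contraction.

Let $M(x):=(D(x)R^{1/2})^{-1}V(x)^{1/2}$, whose singular values lie in $[1,\sqrt\kappa]$. Given $X=x$, we have $m=\|MZ\|$ and $m^H=N_R(MZ)$. Apply the inequality above to $C$ with $J=M^{-1}$, and to $M^{-1}C$ with $J=M/\sqrt\kappa$. For $C=\{N_R^2\le q\}$, this gives
$$G(q/\kappa)\le\mathbb P\big((m^H)^2\le q\mid X=x\big)\le G(q).$$
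By the upper bound, marginal coverage $\tau$ forces $q\ge G^{-1}(\tau)$. By the lower bound, $c_\tau(x;m^H)\ge G(G^{-1}(\tau)/\kappa)$. This value is approached by taking $V=\kappa\Sigma$ on a set of vanishing probability and $V=\Sigma$ elsewhere. The same argument applies to $m$, with $F$ in place of $G$.

With $u=F^{-1}(\tau)$, the two infima are thus $G(T(u)/\kappa)$ and $F(u/\kappa)=G(T(u/\kappa))$. Since $T(u)/u$ is strictly increasing, the first is larger. $\square$

**Proof of Theorem 4.2.** The density score is the case $\chi=\psi$, for which $L\chi'=1$. In general, $s(X,Y)=W_1+B$ and $s^H(X,Y)=W_2+B$, where
$$W_1=\chi(\|Z\|^2),\qquad W_2=\chi(N_R(Z)^2),\qquad B=b(X).$$
At $y=F(u)$, we have $(Q_1-Q_2)(y)=\chi(u)-\chi(T(u))$. By the right inequality of Theorem 5.1, and since $T(u)<u$,
$$\chi'(T(u))\,T'(u)<\frac{(L\chi')(T(u))}{L(u)}\le\chi'(u).$$
So $Q_1-Q_2$ is strictly increasing, and Lemma A.1(a) gives the order.

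For large $u$, $\chi'$ is at least a positive multiple of $\psi'$, so $\chi$ is unbounded and $c_1<1$ always. Since $\mathbb Ec_1=\tau>0$, the event $\{0<c_1<1\}$ has positive probability. By Lemma A.1(b), equal laws would force $B$ to have an atom. $\square$

**Proof of Proposition 4.2.** Any two-valued offset can be realized as $\log\lambda(X)$ or as $\frac12\log\det\Sigma(X)$. By Lemma A.1(c), it suffices in (a) and (b) to show that the relevant $Q_1-Q_2$ is not nondecreasing.

(a) Let $\varrho:=G^{-1}/F^{-1}$, and let $\varrho_0$ be this ratio for Gaussian noise. By Theorem 5.1, $\varrho_0$ is strictly increasing. Take $Z\sim\frac12\mathcal N(0,I_d)+\frac12\mathcal N(0,\sigma^2I_d)$. As $\sigma\to\infty$, we have $\varrho(0.4)\to\varrho_0(0.8)$ and $\varrho(0.6)\to\varrho_0(0.2)$. So $\varrho(0.4)>\varrho(0.6)$ for large $\sigma$.

(b) The variable $\|Z\|^{2\beta}$ has a Gamma law with shape $d/(2\beta)$, so its interquartile range is $O(\sqrt d)$. Write $|Z_1|^{2\beta}=\|Z\|^{2\beta}|\theta_1|^{2\beta}$, with $\theta$ uniform on the sphere. Then $d^{\beta-1}|Z_1|^{2\beta}$ converges in law to $|g|^{2\beta}/(2\beta)$, where $g$ is standard normal. The interquartile range of $|Z_1|^{2\beta}$ is therefore of order $d^{1-\beta}\gg\sqrt d$.

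Fix a large $d$ and let $R$ tend to the all-ones matrix. Then $N_R(Z)$ tends in law to $|Z_1|$. Eventually $W_2$ has a larger interquartile range than $W_1$, as required.

(c) Fix $\tau$. Let $R(X)$ take two values for which the $\tau$-quantile $t(X)$ of $N_{R(X)}(Z)^2$ differs, for instance $I_d$ and a matrix close to the all-ones matrix. With $\lambda\equiv1$, the profile of $s_\lambda$ is constant and that of $s_\lambda^H$ is not. If instead $D(x)$ is chosen so that $t(x)+\log\det\Sigma(x)$ is constant, then the profile of $s_p^H$ is constant and that of $s_p$ is not. $\square$

**Proof of Proposition 6.1.** Up to an increasing transformation, each of the four scores equals $W+\varepsilon_d\xi$, with $W$ independent of $X$. Let $c$ be its profile, $q$ its threshold and $f_W$ the density of $W$. Let $W'$ and $\xi'$ be independent copies of $W$ and $\xi$.

*Step 1: two criteria.* If $\varepsilon_d\sup f_W\to0$, then
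$$\mathbb E|c-\tau|\le\mathbb E\min\{1,\ \varepsilon_d\sup f_W\,|\xi-\xi'|\}\to0.$$
If instead $(W-W')/\varepsilon_d\to0$ in probability, let $\Omega(r):=\sup_b\mathbb P(b\le\xi\le b+r)$. This tends to $0$ as $r\downarrow0$, because $\xi$ has no atoms. Then
$$\mathbb E[c(1-c)]=\mathbb P(W\le q-\varepsilon_d\xi<W')\le\mathbb E\,\Omega\big(|W-W'|/\varepsilon_d\big)\to0.$$
Since $\mathbb Ec=\tau$, the profile tends in law to a Bernoulli variable with mean $\tau$. Hence $\mathbb E|c-\tau|\to2\alpha(1-\alpha)$.

*Step 2: part (a).* For $s_\lambda$, we have $W=\log\|Z\|^2=\log d+O_{\mathbb P}(d^{-1/2})$, so the second criterion applies.

For $s_\lambda^H$, we have $W=\log N_R(Z)^2$, where $N_R(Z)$ is the maximum of $2d$ jointly Gaussian standard normal variables. By Nazarov's inequality (Chernozhukov et al., 2017), the density $f_N$ of such a maximum is at most $\sqrt{2\log(2d)}+2$. A union bound also gives $f_N(r)\le2d\,e^{-r^2/2}$. Using the first bound for $r\le\sqrt{2\log(2d)}$ and the second otherwise,
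$$\sup f_W=\tfrac12\sup_r\,rf_N(r)=O(\log d).$$
So the first criterion applies.

*Step 3: part (b).* For $s_p$, the variable $W=\|Z\|^2$ is chi-square with $d$ degrees of freedom. Hence $\sup f_W=O(d^{-1/2})$, and the first criterion applies.

For $s_p^H$, we have $W=N_R(Z)^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}N_R(Z)\le1$, and $\mathbb E N_R(Z)\le\sqrt{2\log(2d)}$. By the Cauchy–Schwarz inequality, $\mathbb E|W-W'|=O(\sqrt{\log d})$. So the second criterion applies. $\square$
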